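# A Short Proof of the Fang–Hong Bias Reduction Theorem for Simulation Based Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plugging an estimated input parameter into a nonlinear model generally gives a biased estimate of the model's output. The simulation based estimator (SBE) corrects this by inverting the mean function of the plug-in estimator. For a scalar parameter estimated at rate $n^{-\alpha}$, and under smoothness, monotonicity and integrability conditions, Fang and Hong obtained a second-order expansion of the SBE. They showed that its bias is $o(n^{-2\alpha})$ and that it inherits the asymptotic variance and normality of the plug-in estimator. Their proof uses uniform convergence of inverse functions and two rounds of coefficient matching.

We derive all of these conclusions from one linearization of the mean function, under hypotheses that their proof also uses. Two of the hypotheses are tacit there: the assumed expansion is locally uniform and, for the variance statement, its leading term is nondegenerate. Examples show that neither can be dropped. When both performance estimators are uniformly bounded, we also prove the integrability properties of the SBE's remainders, which were previously assumed.

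*Keywords:* simulation-based estimation, bias reduction, indirect inference, uniform integrability

## 1. Introduction

The performance of a service or production system is commonly predicted by a model whose input parameter has been fitted to data. If the model is nonlinear, an almost unbiased input can produce a badly biased prediction. Fang and Hong (2018), called FH below, report a finite-buffer queue in which a bias of about 0.6% in the arrival rate becomes a bias of 90% in the mean queue length.

The SBE method of Phillips and Yu (2009) addresses this problem. It selects the parameter at which the simulated plug-in estimator agrees on average with the observed one. The main theorem of FH, their Theorem 3.2, describes the resulting performance estimator through an expansion, a bias bound, a variance comparison and a limit law.

Their proof has three stages. A truncation argument shows that the mean function converges uniformly. A theorem of Barvínek et al. (1991) transfers this convergence to the inverse functions, which gives consistency. Finally, an expansion of the parameter estimator with unknown terms is substituted into the estimating equation, once for each order, and the result is mapped back through the model.

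In this paper, we give a proof that needs none of these devices. We never expand the parameter estimator. We show instead that the mean function is nearly affine *in the performance measure*. Evaluated at two fixed points, this relation gives consistency. Evaluated at the root, it gives the expansion, with coefficients that visibly have mean zero. The only outside results used are the theorems of Taylor and Vitali.

The setting is that of FH. The parameter is scalar, the model is smooth with nonzero slope, the mean function is strictly monotone, and the root exists. The input estimator has a locally uniform second-order expansion, and the associated Taylor remainders are uniformly integrable. The bias and variance statements need either FH's further conventions on remainders or uniform boundedness of the two performance estimators. The variance statement also needs a nondegenerate leading term. Section 3 identifies where FH use each hypothesis.

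### Literature Review

Estimators that invert a mean function have been studied under several names. Gouriéroux et al. (2000) obtained second-order bias correction for indirect inference from an Edgeworth expansion. Arvanitis and Demos (2018) gave conditions that validate locally uniform expansions and their moment approximations. Cabrera and Fernholz (1999) analyzed the same construction, called target estimation, through von Mises expansions. Phillips (2012) developed a delta method for mean functions that depend on the sample size.

The work closest to our argument begins with MacKinnon and Smith (1998), who observed that a linear bias can be removed exactly. Zhang et al. (2022, Section 4) write the estimating equation as an exact identity for the error and separate the linear part of the bias from the rest. We take our starting point from these two papers.

For a differentiable bias function of order $n^{-\beta}$, Zhang et al. (2022) obtain a remaining bias of $O(n^{-\alpha-\beta})$, as do Guerrier et al. (2020) for $\beta>\alpha$. Their sharper bounds require the leading bias term to be linear. These results do not cover FH's theorem, which allows a nonlinear leading term with $\beta=\alpha$ and a mean function that is not differentiable. Our linearization covers that case with no extra work. The consistency step is the classical bracketing argument for monotone estimating equations (van der Vaart, 1998, Lemma 5.10).

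Section 2 defines the estimator and explains the idea. Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Basic ideas of the SBE method

Let $p(\cdot)$ be the model and $\Theta\subset\mathbb R$ the set in which the parameter is sought. For each $\theta\in\Theta$ we can simulate a sample $\mathbf X(\theta)$ of size $n$ and compute an estimate $\hat\theta_n(\mathbf X(\theta))$. The mean function is

$$b_n(\theta)=\mathrm E\big[p\big(\hat\theta_n(\mathbf X(\theta))\big)\big].$$

The observed data have the law of $\mathbf X(\theta_0)$. Simulated data enter only through the nonrandom function $b_n$, so we identify the observed data with $\mathbf X(\theta_0)$ and write $\hat\theta_n=\hat\theta_n(\mathbf X(\theta_0))$. The plug-in estimator of $p(\theta_0)$ is $p(\hat\theta_n)$. The SBE is $p(\tilde\theta_n)$, where

$$b_n(\tilde\theta_n)=p(\hat\theta_n).\tag{1}$$

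Fix $\alpha>0$ and put

$$h=n^{-\alpha},\qquad d(\theta)=p(\theta)-p(\theta_0),\qquad D_n=\frac{d(\tilde\theta_n)}{h},\qquad Y_n=\frac{p(\hat\theta_n)-b_n(\theta_0)}{h}.$$

Thus $D_n$ is the scaled error of the SBE, and $Y_n$ is the centered and scaled plug-in estimator. Equation (1) becomes

$$b_n(\tilde\theta_n)-b_n(\theta_0)=hY_n.\tag{2}$$

If $b_n(\theta)-b_n(\theta_0)$ were exactly $\lambda_n d(\theta)$ for a constant $\lambda_n\neq0$, then $D_n=Y_n/\lambda_n$ would have mean zero and the SBE would be unbiased. Lemma 3.1 below shows that this proportionality holds up to a negligible error.

## 3. Properties of the SBE

Statements involving $n$ are understood for all sufficiently large $n$. We use Vitali's theorem in the following form: if $r\in\{1,2\}$, $\xi_n\in L^r$ and $\xi_n\to\xi$ in probability, then $\xi_n\to\xi$ in $L^r$ if and only if $\{|\xi_n|^r\}$ is uniformly integrable.

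### 3.1. Consistency

**Assumption 3.1.** *The point $\theta_0$ is interior to $\Theta$. The function $b_n$ is finite and strictly monotone on $\Theta$, and Equation (1) almost surely has a root $\tilde\theta_n\in\Theta$.*

This comes from FH's Assumptions 3.1 and 3.3 and their standing assumption that the root exists. We do not need $b_n$ to be continuous.

**Assumption 3.2.** *The function $p$ is twice continuously differentiable near $\theta_0$, and $p'(\theta_0)\ne0$.*

FH's theorem asks for three continuous derivatives.

**Assumption 3.3.** *There are random functions $A$ and $B$ such that, for every nonrandom sequence $\theta_n\to\theta_0$,*

$$\hat\theta_n(\mathbf X(\theta_n))=\theta_n+hA(\theta_n)+h^2B(\theta_n)+o_p(h^2).$$

*Almost surely, $A$ is differentiable at $\theta_0$ and $B$ is continuous at $\theta_0$. Moreover, $\mathrm E[A(\theta_0)^2]<\infty$ and $\mathrm E|B(\theta_0)|<\infty$.*

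This is FH's Assumption 3.6 with its local uniformity made explicit. Their Appendix A.3 begins by applying the expansion at the moving point $\tilde\theta_n$. Section 4 shows that the theorem is false if the expansion holds only at each fixed $\theta$.

Define

$$U(\theta)=p'(\theta)A(\theta),\qquad V=p'(\theta_0)B(\theta_0)+\tfrac12p''(\theta_0)A(\theta_0)^2 .$$

Along any sequence $\theta_n\to\theta_0$, Taylor's theorem and the differentiability of $U$ at $\theta_0$ give

$$p\big(\hat\theta_n(\mathbf X(\theta_n))\big)=p(\theta_n)+hU(\theta_n)+h^2\,[V+o_p(1)],\tag{3}$$

$$U(\theta_n)=U(\theta_0)+(\theta_n-\theta_0)\,[U'(\theta_0)+o_p(1)].\tag{4}$$

The last $o_p(1)$ term is taken to be zero when $\theta_n=\theta_0$.

**Assumption 3.4.** *For every such sequence, the $o_p(1)$ terms in (3) and (4) are uniformly integrable.*

FH's Assumption 3.7 imposes uniform integrability on all remainders. They use these two instances in their Equation (A.9) and in the display following (A.10).

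Write $\bar U=U(\theta_0)-\mathrm E[U(\theta_0)]$ and $\bar V=V-\mathrm E[V]$. Centering (3) with $\theta_n\equiv\theta_0$ gives

$$Y_n=\bar U+hW_n,\qquad\text{where } W_n\to\bar V\text{ in }L^1.\tag{5}$$

The following lemma is the linearization on which the paper rests.

**Lemma 3.1.** *Under Assumptions 3.1 to 3.4, the constant $\kappa=\mathrm E[U'(\theta_0)]/p'(\theta_0)$ is finite, and*

$$b_n(\theta)-b_n(\theta_0)=(1+\kappa h)\,d(\theta)+h\big(|d(\theta)|+h\big)\,\varepsilon_n(\theta),\tag{6}$$

*where $\varepsilon_n(\theta)\to0$ as $n\to\infty$ and $\theta\to\theta_0$ jointly.*

Since $b_n$ is monotone, this local statement also controls roots far from $\theta_0$.

**Lemma 3.2.** *Under Assumptions 3.1 to 3.4, for every sufficiently small $\delta>0$ there is $c>0$ such that, for large $n$,*

$$|\tilde\theta_n-\theta_0|>\delta\quad\text{implies}\quad h|Y_n|\ge c.\tag{7}$$

*Consequently $\tilde\theta_n\to\theta_0$ in probability.*

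### 3.2. Bias and Variance

In parallel with (5), define $S_n$ by

$$D_n=\bar U+hS_n.\tag{8}$$

Passing from an expansion in probability to a statement about moments requires control of the tails.

**Assumption 3.5.** *At least one of the following holds.*

*(i) Almost surely, $|p(\hat\theta_n)|$ and $|p(\tilde\theta_n)|$ are bounded by a constant that does not depend on $n$.*

*(ii) The sequence $\{S_n\}$ is uniformly integrable, and $\mathrm{Var}(D_n-\bar U)$ and $\mathrm{Var}(Y_n-\bar U)$ tend to zero.*

FH's proof assumes (ii). The first half is their Assumption 3.7 applied to the remainder of the SBE. The second half is the proviso $\mathrm{Var}(o_p(1))\to0$ in their proof of statement (b).

The hypotheses of their consistency theorem, which their proof invokes, also give (i). There the root lies in a bounded interval $\Theta_0$, the model is Lipschitz (on its whole domain, as used in their Appendix A.1), and $\sup_{\theta\in\Theta_0}\mathrm E|\hat\theta_n(\mathbf X(\theta))|$ stays bounded. Hence $p$ and $b_n$ are bounded on $\Theta_0$ uniformly in $n$, which bounds both $p(\tilde\theta_n)$ and $p(\hat\theta_n)=b_n(\tilde\theta_n)$.

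We need only one of the two conditions. In particular, under (i) nothing is assumed about the remainders of the SBE.

**Theorem 3.1 (Theorem 3.2 of FH).** *Under Assumptions 3.1 to 3.4,*

$$p(\tilde\theta_n)=p(\theta_0)+p'(\theta_0)\,\frac{A(\theta_0)-\mathrm E[A(\theta_0)]}{n^{\alpha}}+\frac{\bar V-\kappa\bar U}{n^{2\alpha}}+o_p(n^{-2\alpha}),\tag{9}$$

*and the following statements hold.*

*(a) Under Assumption 3.5, $\mathrm E[p(\tilde\theta_n)]-p(\theta_0)=o(n^{-2\alpha})$. The variance limits in (ii) are not needed for this.*

*(b) Under Assumption 3.5, if $\mathrm{Var}[A(\theta_0)]>0$, then $\mathrm{Var}[p(\tilde\theta_n)]/\mathrm{Var}[p(\hat\theta_n)]\to1$.*

*(c) If $A(\theta_0)$ is normally distributed, then $n^\alpha[p(\tilde\theta_n)-p(\theta_0)]$ converges in distribution to $p'(\theta_0)\sqrt{\mathrm{Var}[A(\theta_0)]}\cdot Z$, where $Z$ is standard normal.*

The coefficient that FH call $S_0(\theta_0)$ is thus $\bar V-\kappa\bar U$, a combination of two centered variables. This explains why the second-order bias vanishes.

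The condition $\mathrm{Var}[A(\theta_0)]>0$ is absent from FH's printed statement. Their proof of (b) divides by this variance, and the next section shows that (b) is false without the condition.

## 4. Examples

One construction shows that both tacit hypotheses are needed. Let $p(\theta)=\theta$, $\Theta=\Theta_0=(-2,2)$ and $\theta_0=0$. Let $g$ be the identity outside $(0,2)$, and on $[0,2]$ let it interpolate linearly between $(0,0)$, $(\tfrac12,1)$ and $(2,2)$. Let $\xi=\pm1$ with equal probabilities. For $s_n\in(0,1]$ with $s_n\to0$, take

$$\hat\theta_n(\mathbf X(\theta))=s_n\,g(\theta/s_n)+s_n\xi .$$

Then $b_n(\theta)=s_ng(\theta/s_n)$ is Lipschitz and strictly increasing, and $|\hat\theta_n(\mathbf X(\theta))-\theta|\le\tfrac32s_n$. So FH's Assumptions 3.1 to 3.5 hold. The root $\tilde\theta_n=s_ng^{-1}(\xi)$ lies in $\Theta_0$ and equals $s_n/2$ or $-s_n$ with equal probabilities. Therefore

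$$\mathrm E[\tilde\theta_n]=-\frac{s_n}{4},\qquad \frac{\mathrm{Var}(\tilde\theta_n)}{\mathrm{Var}(\hat\theta_n)}=\frac9{16}.\tag{10}$$

### 4.1. An expansion that holds only pointwise

Take $s_n=h$. For each fixed $\theta$, we have $\hat\theta_n(\mathbf X(\theta))=\theta+h\xi$ exactly once $n$ is large. The expansion thus holds pointwise with $A=\xi$, $B=0$ and a remainder that is eventually zero. By (10), both (a) and (b) fail.

### 4.2. A degenerate leading term

Take $s_n=h^3$. The expansion now holds uniformly with $A=B=0$, and all the assumptions of Section 3 are satisfied. By (10), the variance ratio does not tend to one.

## 5. Conclusions and Future Research

Under the assumptions of Section 3, the expansion, bias, variance and limit law of the SBE all follow from the single relation (6). For uniformly bounded performance estimators, the same relation also supplies the integrability needed to take moments.

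We have treated a scalar parameter and an exactly solved estimating equation, and we have not treated FH's recursive extension. For a vector parameter, the monotonicity argument in Lemma 3.2 would have to be replaced. It would also be useful to know how much simulation error in $b_n$ the bias bound can tolerate.

## Appendix A.

### Appendix A.1. Proof of Lemma 3.1

Let $\theta_n\to\theta_0$. Every other term in (3) is integrable, so $U(\theta_n)$ is integrable, and likewise $U(\theta_0)$. Equation (4), applied to a sequence with $\theta_n\ne\theta_0$, then shows that $U'(\theta_0)$ is integrable.

Take expectations in (3) along $\theta_n$ and along the constant sequence $\theta_0$, subtract, and use (4). By Assumption 3.4,

$$b_n(\theta_n)-b_n(\theta_0)=d(\theta_n)+h(\theta_n-\theta_0)\big(\mathrm E[U'(\theta_0)]+o(1)\big)+o(h^2).$$

Since $d(\theta_n)=(\theta_n-\theta_0)(p'(\theta_0)+o(1))$ and $p'(\theta_0)\neq0$, the middle term on the right equals $h(\kappa+o(1))\,d(\theta_n)$. So the function $\varepsilon_n$ defined by (6) satisfies $\varepsilon_n(\theta_n)\to0$. This holds for every sequence $\theta_n\to\theta_0$, which is equivalent to the joint limit. ∎

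### Appendix A.2. Proof of Lemma 3.2

Take $\delta$ so small that $[\theta_0-\delta,\theta_0+\delta]\subset\Theta$, that $|\varepsilon_n|\le1$ on this interval for large $n$, and that $c=\tfrac12\min_\pm|d(\theta_0\pm\delta)|$ is positive. By (6),

$$b_n(\theta_0\pm\delta)-b_n(\theta_0)\to d(\theta_0\pm\delta).$$

For large $n$, monotonicity therefore gives $|b_n(\theta)-b_n(\theta_0)|\ge c$ whenever $|\theta-\theta_0|>\delta$. With (2), this proves (7). Consistency follows because $hY_n\to0$ in probability by (5). ∎

### Appendix A.3. Proof of Theorem 3.1

*The expansion.* Put $\theta=\tilde\theta_n$ in (6), divide by $h^2$, and use (2), (5) and (8):

$$W_n-S_n=\frac{Y_n-D_n}{h}=\kappa D_n+(|D_n|+1)\,\varepsilon_n(\tilde\theta_n).\tag{A.1}$$

Fix $\delta$ and $c$ as in Appendix A.2, and let $K=|\kappa|+1$. On the event $G_n=\{|\tilde\theta_n-\theta_0|\le\delta\}$, and for $n$ so large that $Kh\le\frac12$,

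$$|Y_n-D_n|\le Kh(|D_n|+1),\qquad\text{and hence}\qquad |D_n|\le2|Y_n|+1.\tag{A.2}$$

By the two lemmas, $\mathbb P(G_n)\to1$ and $\varepsilon_n(\tilde\theta_n)\to0$ in probability. Since $Y_n\to\bar U$ in probability, (A.2) gives $D_n=O_p(1)$ and then $D_n\to\bar U$ in probability. Now (A.1) gives $S_n\to\bar V-\kappa\bar U$ in probability, which is (9).

*Statements (a) to (c).* Statement (c) follows from $D_n\to\bar U$ in probability. For the other two, suppose first that Assumption 3.5(ii) holds. Uniform integrability gives $\mathrm E[S_n]\to\mathrm E[\bar V-\kappa\bar U]=0$. The bias is therefore $h\,\mathrm E[D_n]=h^2\,\mathrm E[S_n]=o(h^2)$, which is (a).

By the triangle inequality for standard deviations, $\mathrm{Var}(D_n)$ and $\mathrm{Var}(Y_n)$ both tend to $\mathrm{Var}(\bar U)=p'(\theta_0)^2\,\mathrm{Var}[A(\theta_0)]$. When this limit is positive their ratio tends to one, which is (b).

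*Condition (i) implies condition (ii).* Under (i) there is a constant $C$ with $h|Y_n|\le C$ and $h|D_n|\le C$. By (5),

$$Y_n^2=\bar U^2+2hY_nW_n-h^2W_n^2\le\bar U^2+2C|W_n|.$$

As $\{W_n\}$ converges in $L^1$, both $\{W_n\}$ and $\{Y_n^2\}$ are uniformly integrable. We claim that, for some constant $C'$,

$$D_n^2+|W_n-S_n|\le C'(1+Y_n^2).$$

Recall that $W_n-S_n=(Y_n-D_n)/h$. On $G_n$ the claim follows from (A.2). Off $G_n$ the left side is at most $(C^2+2C)/h^2$, and $1/h^2\le Y_n^2/c^2$ by (7).

Hence $\{S_n\}$ and $\{D_n^2\}$ are uniformly integrable. By Vitali's theorem, $D_n$ and $Y_n$ converge to $\bar U$ in $L^2$, so (ii) holds. ∎
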